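\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{When Irrelevant Fixed Effects Become the Random Effects: Non-Concave Penalization in Mixed Models with Group-Level Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many longitudinal studies the high-dimensional covariates are measured once per subject, so they compete with the random intercept for the same variation. A penalized likelihood fit may then select many covariates and estimate the random-intercept variance as zero. We ask what has become of the random effects in such a fit, and show that irrelevant covariates can reproduce them. We consider $p$ independent Gaussian covariates, with $p$ of non-polynomial order, and a class of bounded non-concave penalties containing SCAD. For an arbitrary Lipschitz loss, which need be neither convex nor separable, we prove that the minimum of the penalized loss equals a Gaussian integral to first order. For a sufficiently steep penalty that charges $\log p$ per covariate, this integral is the marginal likelihood of the mixed model. If the likelihood is log-concave, a regression without any random effect then estimates the variance component by the squared norm of its coefficients. Its fitted values are a draw from the posterior of the random effects, with twice the Bayes prediction error. Below this penalty level, the variance estimate of a mixed model collapses to zero. For the linear mixed model we obtain the limiting law of the fit explicitly, and show that tuning SCAD by BIC can lead to an estimate of exactly zero whatever the true variance.
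\end{abstract}

\section{Introduction}

Mixed models divide the variation between groups into a part explained by covariates and a part treated as random. With $I$ groups of $m$ observations each and $n=mI$, the simplest example is
\begin{equation}
y_{ij}=x_i^T\beta+b_i+\epsilon_{ij},\qquad b_i\sim N(0,\theta^2),\quad \epsilon_{ij}\sim N(0,\sigma^2),
\label{lmm}
\end{equation}
where all the $b_i$ and $\epsilon_{ij}$ are independent. We are interested in covariates $x_i\in\R^p$ that are constant within groups, such as gene expressions at baseline, with $p$ much larger than $I$.

Schelldorfer, B\"uhlmann and van de Geer (2011) studied the joint estimation of fixed effects and variance parameters under an $L_1$ penalty. Ghosh and Thoresen (2016) treated general non-concave penalties, including the SCAD penalty of Fan and Li (2001). They proved the existence of a local minimizer with the oracle property when $\lambda$ is of larger order than $\sqrt{\log p/n}$, and chose $\lambda$ by BIC in practice. Their data example has 52 subjects and 506 baseline gene expressions. About 30 genes are selected, and they point out that the random-intercept variance is then estimated as zero. One reading is that the genes explain all the heterogeneity between subjects. This paper asks what such a fit would be if none of the genes were relevant.

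Related effects have been seen in simulations. Schelldorfer et al.\ (2011) noticed absorption in the opposite direction, of a penalized fixed effect by its random counterpart. Bar and Wells (2026) report that a Lasso which ignores the grouping mistakes subject-level structure for signal. In ordinary regression, Fan, Guo and Hao (2012) showed that spurious correlation biases the variance estimate. Fan, Shao and Zhou (2018) and Fan and Zhou (2016) found the distribution of the best spurious fit by $s$ covariates, for least squares and for several convex losses, when $s\log(pn)=o(n^{1/7})$. In that range the spurious fit removes a vanishing fraction of the variation. Replacing a random effect needs $s\log p$ of order $I$, and we need to describe the fitted vector as well as the attained loss.

The nearest results in that range come from information theory. Donoho (2002) showed that compressing a noisy signal at the noise level acts like posterior sampling and doubles the Bayes risk. Weissman and Ordentlich (2005) and Song, \"Ozg\"ur and Weissman (2025) developed this principle for good lossy codes and memoryless channels. Sparse combinations of Gaussian vectors form good codes under squared error (Venkataramanan, Sarkar and Tatikonda, 2014), and log-Laplace formulas describe unstructured random codebooks (Dembo and Kontoyiannis, 2002). We borrow the posterior-sampling principle from this literature. Those results concern codes of a prescribed rate. They do not treat a penalized likelihood, in which the coefficients, the model size and the variance parameters are all chosen by the data.

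Our contributions, which are new to our knowledge, are as follows.

First, we find the minimum of the penalized loss, up to $o(I)$, for every Lipschitz loss and a whole class of penalties. Neither convexity nor a sum over groups is assumed. For convex losses and sufficiently steep penalties we also identify the law of the whole fitted vector, in a Wasserstein sense, for any near-minimizer.

Second, we deduce that the price $\log p$ per covariate is critical for general random-intercept models. Below it the estimated variance tends to zero. At it, for steep penalties, sparse regression on noise carries out maximum marginal likelihood estimation and posterior sampling.

Third, for the SCAD estimator in model (\ref{lmm}) we show that the estimate is exactly zero below the critical price, and we give the law of the fit and its prediction error. When $\sigma^2>a+1$, where $a$ is the SCAD shape parameter, BIC selects such a fit.

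Section 2 describes the penalties and the estimator, and Section 3 contains the results. Section 4 gives an algorithm that attains the minimum to first order. Section 5 illustrates the formulas and Section 6 concludes. All proofs are in the Appendix.

\section{Penalized Likelihood with Group-Level Covariates}

Throughout, $\|\cdot\|$ is the Euclidean norm, $g$ is a standard normal vector in $\R^I$, $L=\log p$, and limits are taken as $I\to\infty$.

\bigskip\noindent\textbf{Assumption on the design (D):}
The $I\times p$ matrix $X$, with rows $x_i^T$ and columns $X_j$, has independent $N(0,1)$ entries and is independent of the responses and the random effects. Further, $\log I=o(L)$ and $L=o(I)$.

\bigskip
Thus the columns of $X$ are irrelevant, and $\log p=I^\alpha$ is allowed for any $\alpha\in(0,1)$. A fixed number of relevant covariates can be included through the parameter $\eta$ below.

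\subsection{The Class of Penalties}

Write $\Pen(\beta)=\sum_jP(|\beta_j|)$. We describe $P$ by a slope $K>0$ and a height $\rho>0$, both fixed. Put $\kappa=K\sqrt I$ and
$$
P^-(u)=\begin{cases}\kappa\sqrt{2L}\,u-\kappa^2u^2/(2\rho),&0\le u\le\rho\sqrt{2L}/\kappa,\\ \rho L,&\text{otherwise.}\end{cases}
$$

\noindent\textbf{Assumption on the penalty (P):}
$P$ is continuous and concave on $[0,\infty)$, and
$$P^-(u)\le P(u)\le\min\{\kappa\sqrt{2L}\,u,\ \rho L\}.$$

The two bounds are the minimax concave penalty and the capped $L_1$ penalty. The SCAD penalty is $P=np_\lambda$, where $p_\lambda(0)=0$, $p_\lambda'(u)=\min\{\lambda,(a\lambda-u)_+/(a-1)\}$ and $a>2$. It satisfies (P) with
\begin{equation}
\lambda=c\sqrt{2L/n},\qquad \rho=(a+1)c^2,\qquad K=c\sqrt m .
\label{scad}
\end{equation}
Indeed, $(P-P^-)'$ changes sign once, from positive to negative, and both functions equal $\rho L$ from $(a+1)\lambda$ onwards.

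We also admit the best subset penalty $\rho L\,1\{u\ne0\}$, as the case $K=\infty$. With $\rho=1$ it is the risk inflation criterion of Foster and George (1994). Multiplying the covariates by a constant divides $K$ by that constant and leaves $\rho$ unchanged, so the size of $K$ depends on the units.

\subsection{The Estimator}

Let $F(b;\eta)$ be the negative log-likelihood given the vector $b\in\R^I$ of group effects. Here $\eta$ ranges over a fixed compact subset of a Euclidean space and contains all other parameters. For a function $H$ on $\R^I$ define
$$
T_{\rho,t}H(b)=-\rho\log E\exp\{-H(b+\sqrt t\,g)/\rho\},\qquad
H_K(b)=\min_v\{H(b+v)+\kappa\|v\|\}.
$$
The function $H_K$ is the largest $\kappa$-Lipschitz minorant of $H$, and we put $H_\infty=H$. Integrating out a $N(0,\theta^2)$ random intercept gives the loss $F^\theta=T_{1,\theta^2}F$. The maximum penalized likelihood estimator (MPLE) minimizes
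\begin{equation}
Q(\beta,\theta,\eta)=F^\theta(X\beta;\eta)+\Pen(\beta)
\label{Q}
\end{equation}
over $\theta\ge0$ and $\|\beta\|^2+\theta^2\le R^2$, where $R>0$ is an arbitrary constant. Without the covariates $X$, the ordinary negative marginal log-likelihood at variance $t$ is
$$\ell(t,\eta)=T_{1,t}F(0;\eta).$$

\section{Theoretical Results}

We begin with a general loss and then specialize to mixed models. In Sections 3.1 and 3.2 we condition on the responses unless stated otherwise, so that $F$ is not random.

\subsection{General Non-Convex Loss}

\noindent\textbf{Assumption on the loss (L):}
For a constant $K_0$, the function $F(\cdot;\eta)$ is non-negative and $K_0\sqrt I$-Lipschitz, $F(0;\eta)\le K_0I$, and $|F(b;\eta)-F(b;\eta')|\le K_0I\|\eta-\eta'\|$.

\bigskip
This covers logistic models with bounded group sizes and bounded further covariates. It also covers such a model after a second, crossed random factor has been integrated out, in which case $F$ is not a sum over groups. In this subsection $\eta$ is fixed and omitted. Define
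$$
M_F(t)=T_{\rho,t}F_K(0)=-\rho\log E\exp\{-F_K(\sqrt t\,g)/\rho\}.
$$

\begin{theorem}[Minimization is integration]\label{value}
Assume (D), (P) and (L). There is a sequence $\varepsilon_I\to0$, depending only on $p$ and the constants $K,\rho,K_0,R$, such that for large $I$ the following hold with probability at least $1-1/p$.
\begin{itemize}
\item[(a)] For all $\beta$ with $\|\beta\|\le R$,
$$F(X\beta)+\Pen(\beta)\ge M_F(\|\beta\|^2)-\varepsilon_II.$$
\item[(b)] $\displaystyle\min_{\|\beta\|\le R}\{F(X\beta)+\Pen(\beta)\}\le\min_{0\le t\le R^2}M_F(t)+\varepsilon_II$.
\end{itemize}
\end{theorem}

In the formula, the large coefficients supply a Gaussian random effect of variance $t$, integrated at temperature $\rho$. The very small coefficients supply an arbitrary shift $v$ at the price $\kappa\|v\|$. If $K\ge K_0$, no shift is worth its price and $F_K=F$. The next theorem shows that the fitted vector then has the law that appears in the integral.

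\begin{theorem}[Law of the fitted vector]\label{law}
Assume (D), (P) and (L), with $F$ convex and $K>K_0$. Let $t_*\in(0,R^2]$, and let $\hat\beta$ be any estimator with
$$
\|\hat\beta\|\le R,\qquad\|\hat\beta\|^2=t_*+o_p(1),\qquad F(X\hat\beta)+\Pen(\hat\beta)\le M_F(t_*)+o_p(I).
$$
Then $X\hat\beta$ can be coupled with a vector $\tilde b$ having density
$$
\pi(b)\propto\exp\{-F(b)/\rho-\|b\|^2/(2t_*)\}
$$
so that $\|X\hat\beta-\tilde b\|=o_p(\sqrt I)$.
\end{theorem}

The randomness of this draw comes from the irrelevant covariates.

\subsection{General Random-Intercept Models}

For strict comparisons we need enough groups to be informative.

\bigskip\noindent\textbf{Assumption on the groups (S):}
$F(b;\eta)=\sum_if_i(b_i;\eta)$, where each $f_i(\cdot;\eta)$ is $K_0$-Lipschitz. There is $c_0>0$ such that, for at least $c_0I$ groups and all $\eta$, the oscillation of $f_i(\cdot;\eta)$ on every closed unit interval is at least $c_0$.

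\bigskip
In the logistic model, (S) holds if a positive fraction of the groups contain both outcomes. The next theorem does not require the model to be correct. Minima of $\ell$ are taken over $t\le R^2$ and $\eta$.

\begin{theorem}[The critical price]\label{mixed}
Assume (D), (P) and (L), and let $Q(\hat\beta,\hat\theta,\hat\eta)\le\min Q+o_p(I)$.
\begin{itemize}
\item[(i)] If $\rho\le1$, holding $\theta$ at zero raises $\min Q$ by only $o_p(I)$. If $\rho<1$ and (S) holds, then $\hat\theta\to0$ in probability.
\item[(ii)] If $\rho\ge1$ and $K\ge K_0$, then
$$
\min Q=\min\ell+o_p(I),\qquad \ell(\hat\theta^2+\|\hat\beta\|^2,\hat\eta)\le\min\ell+o_p(I).
$$
For $\rho=1$ this is also true when $\theta$ is held at zero. If $\rho>1$ and (S) holds, then $\|\hat\beta\|\to0$ in probability.
\end{itemize}
\end{theorem}

For steep penalties, therefore, the covariates take all the between-group variance when $\rho<1$ and none of it when $\rho>1$. At $\rho=1$ they are a perfect substitute for the random effect, in the following sense.

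\begin{corollary}\label{draw}
Let the responses come from the model with $\beta=0$, parameters $(\theta_0,\eta_0)$ with $0<\theta_0\le R$, and random effects $b$. Assume (D), (P) and (L), with $F$ convex in $b$, $\rho=1$ and $K>K_0$. Suppose that every minimizer of $\ell$ up to $o_p(I)$ is consistent for $(\theta_0^2,\eta_0)$.

Fit the model \emph{without a random effect}, by minimizing (\ref{Q}) with $\theta=0$. Then $\|\hat\beta\|^2\to\theta_0^2$ in probability, $X\hat\beta$ is within $o_p(\sqrt I)$ of a draw from the conditional law of $b$ given $y$, and
$$
\|X\hat\beta-b\|^2=2\,E\big[\|b-E(b\mid y)\|^2\mid y\big]+o_p(I).
$$
\end{corollary}

\subsection{The Linear Mixed Model}

Let the data follow (\ref{lmm}) with $\beta=0$, fixed $m\ge2$, and variances $\theta_0^2,\sigma_0^2>0$. Let $\bar y$ be the vector of group means and $S^2$ the within-group mean square. Put $\tau=\theta^2+\sigma^2/m$. Up to a constant, the objective function of Ghosh and Thoresen (2016) is
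\begin{equation}
Q=\frac I2\Big\{(m-1)\Big(\log\sigma^2+\frac{S^2}{\sigma^2}\Big)+\log\tau\Big\}+\frac{\|\bar y-X\beta\|^2}{2\tau}+n\sum_jp_\lambda(|\beta_j|),
\label{Qlmm}
\end{equation}
with the SCAD penalty (\ref{scad}). Write
$$s=\sigma_0^2/m,\qquad D_0=\theta_0^2+s.$$
Here the MPLE is a global minimizer over $\theta\ge0$, $\sigma>0$ and $\|\beta\|\le R$, for any fixed $R^2>D_0$. Ties are broken by a rule that depends only on the function $Q$. The best linear unbiased predictor (BLUP) of $b$ under the true model is $(1-s/D_0)\bar y$, and its error per group is $s-s^2/D_0$.

\begin{theorem}\label{linear}
Assume (D). All limits are in probability.
\begin{itemize}
\item[(i)] If $\rho<1$, then $P(\hat\theta=0)\to1$ and $\hat\sigma^2\to\sigma_*^2$, the unique root of
\begin{equation}
\sigma^2\{m-\min(\rho,c^2\sigma^2)\}=(m-1)\sigma_0^2 .
\label{root}
\end{equation}
Put $d^2=(\sigma_*^2/m)\min(\rho,c^2\sigma_*^2)$ and $\chi=(\sigma_*^2/m)\min(\rho,c\sqrt{mD_0})$. There is a standard normal vector $g$, independent of $y$, such that
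\begin{equation}
\big\|X\hat\beta-(1-\chi/D_0)\bar y-(d^2-\chi^2/D_0)^{1/2}g\big\|=o_p(\sqrt I).
\label{fit}
\end{equation}
Moreover, $\|X\hat\beta-b\|^2/I\to s+d^2-2s\chi/D_0$. If $\sigma_*^2\ge a+1$, then $d^2=\chi=\rho\sigma_*^2/m$ and $\|\hat\beta\|^2\to D_0-d^2$.
\item[(ii)] The conclusions of (i) also hold for $\rho=1$ if $\theta$ is held at zero.
\item[(iii)] If $\rho>1$ and $c\sigma_0>1$, then $(\hat\theta,\hat\sigma)\to(\theta_0,\sigma_0)$, $\|\hat\beta\|\to0$ and $\|X\hat\beta\|=o_p(\sqrt I)$.
\end{itemize}
\end{theorem}

Suppose that $\sigma_0^2>a+1$. Then (i) and (iii) cover every $\rho\ne1$. As $\rho\uparrow1$ we have $\sigma_*\to\sigma_0$ and $d^2=\chi\to s$, so the law in (\ref{fit}) becomes the true posterior of $b$. The limit of $\|\hat\beta\|^2$ tends to $\theta_0^2$, and the prediction error tends to twice that of the BLUP.

Finally, consider tuning by ${\rm BIC}_\lambda=-2l_n+(\|\hat\beta\|_0+2)\log n$, where $l_n$ is the log-likelihood at the MPLE for that $\lambda$. BIC is known to overfit when $p$ is large (Chen and Chen, 2008). Here it removes the random effect altogether.

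\begin{corollary}\label{bic}
Assume (D) and $\sigma_0^2>a+1$. Let $\lambda$ minimize BIC over any set that contains a value (\ref{scad}) with fixed $\rho<1$ and $(m-1)\sigma_0^2>(m-\rho)(a+1)$. Then $P(\hat\theta=0)\to1$, whatever the value of $\theta_0$.
\end{corollary}

\section{Computational Algorithm}\label{algo}

Theorem \ref{value}(b) is proved by a forward selection algorithm. Choosing Gaussian vectors one after another is an idea from sparse regression codes (Venkataramanan et al., 2014) and from diffusion-based compression (Theis et al., 2022; Ohayon et al., 2025). Our version follows the value function of the F\"ollmer process (see Lehec, 2013). It adapts the size of each coefficient so that every selected covariate pays for its own penalty.

Put $\delta=I^{-4}$, $L_-=L-8\log I$ and $V_t=T_{\rho,t}F_K$. Form $2I$ disjoint blocks of $\lfloor p/(2I)\rfloor$ columns each.

\bigskip\noindent\textbf{Forward Algorithm:}
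\begin{enumerate}
\item Start from $\beta=0$, $b=0$ and a multiple $t=t_0$ of $\delta$.
\item While $t>0$, open the next of the first $I$ blocks. Look for a column $j$ in it and a multiple $\Delta\in(0,t]$ of $\delta$ such that
\begin{equation}
V_{t-\Delta}(b+\sqrt\Delta X_j)\le V_t(b)-\rho(L_--1).
\label{step}
\end{equation}
If there is none, take $\Delta=t$ and the column $j$ in the block that minimizes $V_0(b+\sqrt tX_j)$. Set $\beta_j=\sqrt\Delta$, $b\leftarrow b+\sqrt\Delta X_j$ and $t\leftarrow t-\Delta$.
\item Let $v$ attain the minimum defining $F_K(b)$. If $v\ne0$, choose in each of the last $I$ blocks the column maximizing $z_j=X_j^Tv/\|v\|$, and set $\beta_j=\|v\|/(Iz_j)$.
\end{enumerate}

Step 2 needs $O(pI^4)$ evaluations of $V$. If $F$ is a sum over groups and $K\ge K_0$, each evaluation consists of $I$ univariate integrals and Step 3 is void. In that case the fits described in Theorem \ref{law} can be reached without a search over subsets.

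\section{Numerical Illustration}

The table evaluates the limits in Theorem \ref{linear} for $m=3$, $a=3.7$ and $\sigma_0^2=\theta_0^2=10$. It is not a simulation. The last row gives the error of the predicted group effects relative to the BLUP.

\begin{center}
\begin{tabular}{l|ccccc}\hline
$\rho$&$0.25$&$0.5$&$0.75$&$\uparrow1$&$>1$\\\hline
$\hat\theta^2$&0&0&0&0&10\\
$\|\hat\beta\|^2$&12.73&12.00&11.11&10&0\\
$\hat\sigma^2$&7.27&8.00&8.89&10&10\\
Relative error&1.45&1.60&1.78&2&1\\\hline
\end{tabular}
\end{center}

In this example, prediction gets worse as the penalty rises towards its critical value. Every collapsed fit in the table is worse than the raw group means, whose relative error is $1.33$.

The data analysis of Ghosh and Thoresen (2016) has three visits per subject, tuning by BIC, $\hat\sigma^2\approx9.8>a+1=4.7$, and a zero intercept variance. This is the pattern of Corollary \ref{bic}. We do not claim that their genes are spurious. Their sample is small, the genes are correlated and pre-screened, and their algorithm finds a local minimizer. Our results show that a zero variance estimate is not, by itself, evidence that the selected covariates explain the heterogeneity.

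\section{Concluding Remarks}

A large pool of irrelevant group-level covariates can play the part of a random intercept. It can reproduce the marginal likelihood, the variance estimate and the posterior distribution. A penalized mixed model therefore contains two competing descriptions of the same variation, and the price $\log p$ per covariate decides between them.

Our results are first-order statements about global minimizers and near-minimizers over a bounded set of coefficients. They do not determine which local minimizer coordinate descent reaches. They also assume independent Gaussian covariates and super-polynomial $p$, and Theorem \ref{linear} assumes a balanced design with mean zero. Correlated covariates, polynomial $p$, and the replacement of random slopes by covariate-by-time interactions remain to be studied.

\appendix
\section{Appendix: Proofs}

We write $C$ for constants and take $I$ large. We use the following form of Herbst's argument (Ledoux, 2001, Chapter 5). Let $Z$ have a density proportional to $\exp\{-U(z)-\|z\|^2/(2t)\}$ with $U$ convex, and let $f$ be $B$-Lipschitz. Then
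\begin{equation}
q\mapsto q^{-1}\log Ee^{qf(Z)}-qtB^2/2\quad\text{is non-increasing on }(0,\infty),
\label{herbst}
\end{equation}
and it tends to $Ef(Z)$ as $q\downarrow0$.

The operators $T_{\rho,t}$ form a semigroup in $t$. They preserve order and Lipschitz constants and commute with the addition of constants. By Jensen's inequality, $T_{\rho,t}H$ is non-decreasing in $\rho$, and strictly increasing if $t>0$ and the Lipschitz function $H$ is not constant. For $B$-Lipschitz $H$, Jensen's inequality and (\ref{herbst}) give
\begin{equation}
|T_{\rho,t+u}H(b)-T_{\rho,t}H(b)|\le B\sqrt{Iu}+B^2u/(2\rho).
\label{time}
\end{equation}
In particular $V_t=T_{\rho,t}F_K$ is non-negative and $\kappa$-Lipschitz, and $V_t(0)=M_F(t)\le CI$ for bounded $t$.

For the best subset penalty, read the proofs with any finite $K>K_0$. This penalty is concave and lies between $P^-$ and $\rho L$. The remaining upper bound in (P) is used only in Step 3 of the algorithm, which is then void.

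\subsection{Proof of Theorem \ref{value}(a)}

We reveal the coefficients in decreasing order of size and give each its own exponential weight, as in first moment bounds for hierarchical random energy models (Derrida, 1985).

\medskip\noindent\emph{One coefficient.} For $u\ne0$ put $h(u)=\min\{\rho,\kappa|u|/\sqrt{2L}\}$ and $w(u)=\{1/h(u)-1/\rho\}\kappa^2u^2/2\ge0$. Direct substitution gives
\begin{equation}
h(u)L+w(u)=P^-(|u|).
\label{mcp}
\end{equation}
Apply (\ref{herbst}) to the $\kappa|u|$-Lipschitz function $g\mapsto-V_t(b+ug)$, at $q=1/h(u)$ and $q=1/\rho$. With the semigroup property this yields
\begin{equation}
E\exp\Big\{\frac{V_{t+u^2}(b)-V_t(b+ug)-w(u)}{h(u)}\Big\}\le1.
\label{one}
\end{equation}

\noindent\emph{Coefficients on a grid.} Let $\beta\in(\delta\mathbb Z)^p$ with $\delta=I^{-4}$ and $\|\beta\|\le R+1$. List its non-zero entries as $u_1,\dots,u_k$, with $|u_1|\ge\dots\ge|u_k|$, at positions $j_1,\dots,j_k$. Define
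$$
t_l=\|\beta\|^2-\sum_{i\le l}u_i^2,\qquad b^{(l)}=\sum_{i\le l}u_iX_{j_i},\qquad
\xi_l=\frac{V_{t_{l-1}}(b^{(l-1)})-V_{t_l}(b^{(l)})-w(u_l)}{h(u_l)}.
$$
The columns are distinct, so (\ref{one}) and successive conditioning give $E\exp(\xi_1+\dots+\xi_l)\le1$.

This partial sum depends on $\beta$ only through $\|\beta\|^2$ and $(j_i,u_i)_{i\le l}$, for which there are at most $I^9(pI^5)^l$ choices. By Markov's inequality and a union bound, with probability at least $1-p^{-2}$,
$$
\xi_1+\dots+\xi_l\le l(L+6\log I)+3L\qquad\text{for all such }\beta\text{ and all }l.
$$
The weights $h(u_l)$ are non-increasing and lie in $(0,\rho]$. Summation by parts therefore gives
$$\sum_lh(u_l)\xi_l\le(L+6\log I)\sum_lh(u_l)+3\rho L.$$
The left side telescopes to $M_F(\|\beta\|^2)-F_K(X\beta)-\sum_lw(u_l)$. By (\ref{mcp}) and (P),
\begin{equation}
M_F(\|\beta\|^2)\le F_K(X\beta)+(1+6L^{-1}\log I)\,\Pen(\beta)+3\rho L.
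\label{grid}
\end{equation}

\noindent\emph{General coefficients.} Assume also that $\max_j\|X_j\|\le2\sqrt I$, which fails with probability at most $pe^{-I/2}$. Let $\|\beta\|\le R$. We may suppose that $\Pen(\beta)\le CI$, since otherwise (a) follows from $F\ge0$. We have $P(u)\ge\min\{\kappa\sqrt{2L}\,u/2,\rho L\}$. Bounding the small coordinates directly, and the $O(I/L)$ large ones by Cauchy--Schwarz, gives $\|\beta\|_1\le C\sqrt I$.

Round the coordinates of $\beta$ independently to neighbouring points of $\delta\mathbb Z$, without bias, to obtain $\beta'$. With expectations over the rounding only, concavity gives $E\,\Pen(\beta')\le\Pen(\beta)$. Hence $\Pen(\beta')\le\Pen(\beta)+1$ with probability at least $1/(CI+1)$. Also,
$$
E\{\|\beta'-\beta\|^2+\|X(\beta'-\beta)\|^2\}\le(1+4I)\delta\|\beta\|_1=O(I^{-5/2}),
$$
so the quantity in braces exceeds $1/I$ with probability $O(I^{-3/2})$. Some realization therefore has $\Pen(\beta')\le\Pen(\beta)+1$ and this quantity at most $1/I$.

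Apply (\ref{grid}) to that realization. Returning to $\beta$ changes $F_K$ by $O(1)$, and changes $M_F$ by $O(I^{3/4})$ because of (\ref{time}). Since $F_K\le F$, part (a) follows from (D). \hfill$\square$

\subsection{Proof of Theorem \ref{value}(b)}

\begin{lemma}\label{alt}
For every $b$ and every multiple $t\in(0,R^2]$ of $\delta$, at least one of the following holds.
\begin{itemize}
\item[(1)] For some multiple $\Delta\in(0,t]$ of $\delta$, inequality (\ref{step}) with $g$ in place of $X_j$ has probability at least $e^{-L_-}I^{-5}$.
\item[(2)] $P\{V_0(b+\sqrt t\,g)\le V_t(b)+\rho\log4\}\ge e^{-L_-}/4$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.} Let $W$ be a standard Brownian motion in $\R^I$. Then
$$Z_u=\exp[\{V_t(b)-V_{t-u}(b+W_u)\}/\rho],\qquad0\le u\le t,$$
is a bounded continuous martingale with $Z_0=1$. Let $\nu$ be the first time it reaches $e^{L_-}$. Optional stopping gives
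$$1=e^{L_-}P(\nu\le t)+E(Z_t;\nu>t).$$

Suppose that the first term is at least $1/2$. Round $\nu$ up to a multiple $\nu'$ of $\delta$. Given the path up to $\nu$, we have $\|W_{\nu'}-W_\nu\|\le2\sqrt{I\delta}$ with probability at least $1/2$. On that event, the Lipschitz bound and (\ref{time}) give $|\log Z_{\nu'}-\log Z_\nu|=O(1/I)$. Since $\nu'$ takes at most $R^2I^4$ values, some $\Delta$ satisfies $P(Z_\Delta\ge e^{L_--1})\ge e^{-L_-}/(4R^2I^4)$. This implies (1).

Otherwise $1/2\le E(Z_t;\nu>t)\le1/4+e^{L_-}P(Z_t\ge1/4)$, which is (2). \hfill$\square$

\medskip
Let $t$ minimize $M_F$ on $[0,R^2]$, and let $t_0$ be the largest multiple of $\delta$ not exceeding $(t-L^{-1/2})_+$. By (\ref{time}), $M_F(t_0)=M_F(t)+o(I)$. Run the algorithm of Section \ref{algo} from $t_0$.

Each block is independent of the earlier steps and has at least $p/(3I)=I^7e^{L_-}/3$ columns. By Lemma \ref{alt}, except with probability $e^{-I^2/3}$, an iteration of Step 2 either satisfies (\ref{step}) or is the last one and raises $V$ by at most $\rho\log4$. Since $V\ge0$ and $V_{t_0}(0)\le CI$, Step 2 ends after $k=O(I/L)$ iterations, so it does not run out of blocks. Its output $\beta^{(1)}$ has $\|\beta^{(1)}\|^2=t_0$, $\Pen(\beta^{(1)})\le k\rho L$, and
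$$F_K(X\beta^{(1)})\le M_F(t_0)-(k-1)\rho(L_--1)+\rho\log4 .$$
Therefore
\begin{equation}
F_K(X\beta^{(1)})+\Pen(\beta^{(1)})\le M_F(t_0)+O(L+IL^{-1}\log I).
\label{stage}
\end{equation}

In Step 3 we have $\kappa\|v\|\le F_K(X\beta^{(1)})\le CI$, so $\|v\|=O(\sqrt I)$. A standard normal variable exceeds $\sqrt{2L_-}$ with probability at least $e^{-L_-}/I$. Hence every selected $z_j$ is at least $\sqrt{2L_-}$, except with probability $Ie^{-I^6/3}$. The new coefficients $\beta^{(2)}$ then satisfy
$$
\Pen(\beta^{(2)})\le\kappa\|v\|\sqrt{L/L_-}=\kappa\|v\|+o(I),\qquad\|\beta^{(2)}\|^2\le\frac{\|v\|^2}{2IL_-}=O(1/L).
$$
The component of $X\beta^{(2)}$ along $v$ is exactly $v$. The components of the columns orthogonal to $v$ played no part in the selection. So $\|X\beta^{(2)}-v\|\le2\sqrt I\|\beta^{(2)}\|=o(\sqrt I)$, except with probability $e^{-I/2}$.

For $\beta=\beta^{(1)}+\beta^{(2)}$ we obtain $\|\beta\|^2=t_0+O(1/L)\le R^2$ and, by (L),
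$$F(X\beta)+\Pen(\beta^{(2)})\le F(X\beta^{(1)}+v)+\kappa\|v\|+o(I)=F_K(X\beta^{(1)})+o(I).$$
Together with (\ref{stage}) this proves (b). The failure probabilities in (a) and (b) add up to less than $1/p$, and all error terms are uniform in $F$. \hfill$\square$

\subsection{Proof of Theorem \ref{law}}

Fix $0<\varepsilon<K-K_0$, and let $G:\R^I\to[0,I]$ be $\sqrt I$-Lipschitz. Both $F$ and $F+\varepsilon G$ are $\kappa$-Lipschitz, so neither is changed by the operation $H\mapsto H_K$. Apply Theorem \ref{value}(a) to $F+\varepsilon G$, use (\ref{time}) to replace $\|\hat\beta\|^2$ by $t_*$, and subtract the assumed upper bound. This gives
\begin{align*}
\varepsilon G(X\hat\beta)&\ge M_{F+\varepsilon G}(t_*)-M_F(t_*)-o_p(I)\\
&=-\rho\log E_\pi e^{-\varepsilon G/\rho}-o_p(I)
\ \ge\ \varepsilon E_\pi G-\frac{\varepsilon^2R^2I}{2\rho}-o_p(I).
\end{align*}
The last step is (\ref{herbst}) for $\pi$. The bounds on the $o_p$ terms do not depend on $G$. Since $G/I$ is bounded, we may take expectations and then let $\varepsilon\downarrow0$, obtaining
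$$\sup_G\{E_\pi G-EG(X\hat\beta)\}=o(I).$$
By Kantorovich--Rubinstein duality, the Wasserstein distance between the two laws, for the metric $\min\{\|b-b'\|/\sqrt I,1\}$, tends to zero. This gives the coupling. \hfill$\square$

\subsection{Proofs of Theorem \ref{mixed} and Corollary \ref{draw}}

The losses $F^\theta(\cdot;\eta)$ are $K_0\sqrt I$-Lipschitz and satisfy (L) with a common constant. By (L) and (\ref{time}), they can be approximated within $1$ in supremum norm by $I^{O(1)}$ of them. The operations $H\mapsto H_K$ and $T_{\rho,t}$ do not increase supremum distances, and $I^{O(1)}/p\to0$. Hence Theorem \ref{value} holds simultaneously for all $(\theta,\eta)$, with probability tending to one. We omit $\eta$ from the notation.

We first show that, under (S), for $\rho\ne1$ and $\varepsilon>0$ there is $\gamma>0$ with
\begin{equation}
|T_{\rho,t}F^\theta(b)-T_{1,t}F^\theta(b)|\ge\gamma I\qquad\text{for all }b,\ t\in[\varepsilon,R^2],\ \theta\in[0,R].
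\label{gap}
\end{equation}
The operators act separately on each $f_i$, and all the resulting differences have the same sign. Consider the $K_0$-Lipschitz functions $f$ on $\R$ with $f(0)=0$ and oscillation at least $c_0$ on every closed unit interval. They form a compact set under locally uniform convergence, which contains $f_i(b_i+\cdot)-f_i(b_i)$ for at least $c_0I$ groups.

The one-dimensional difference $T_{\rho,t}T_{1,\theta^2}f(0)-T_{1,t}T_{1,\theta^2}f(0)$ is continuous in $(f,t,\theta)$, by dominated convergence. Gaussian convolution is injective on continuous functions of at most exponential growth, so $T_{1,\theta^2}f$ is not constant and the difference is never zero. Compactness gives (\ref{gap}).

\medskip\noindent(i) For $\rho\le1$,
$$T_{\rho,\theta^2}F_K\le T_{\rho,\theta^2}F\le F^\theta-\gamma I.$$
Here we may always take $\gamma=0$. By (\ref{gap}), we may take a fixed $\gamma>0$ when $\rho<1$, (S) holds and $\theta^2\ge\varepsilon$. The left side is $\kappa$-Lipschitz, so it is at most $(F^\theta)_K-\gamma I$. Applying $T_{\rho,t}$ at $b=0$ gives $M_F(t+\theta^2)\le M_{F^\theta}(t)-\gamma I$. Parts (a) and (b) of Theorem \ref{value} now yield
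$$
Q(\beta,\theta,\eta)\ge M_F(\|\beta\|^2+\theta^2)+\gamma I-o(I)\ge\min_{\|\beta'\|\le R}Q(\beta',0,\eta)+\gamma I-o(I).
$$
Both assertions follow.

\medskip\noindent(ii) Now $(F^\theta)_K=F^\theta$. With $t=\|\beta\|^2$, Theorem \ref{value}(a) gives
$$
Q(\beta,\theta,\eta)\ge T_{\rho,t}F^\theta(0)-o(I)\ge\ell(t+\theta^2,\eta)+\gamma I-o(I).
$$
Again $\gamma=0$ is always allowed, and a fixed $\gamma>0$ is allowed when $\rho>1$, (S) holds and $t\ge\varepsilon$. On the other hand, $Q(0,\theta,\eta)=\ell(\theta^2,\eta)$, so $\min Q\le\min\ell$. This proves the assertions when $\theta$ is free. When $\rho=1$ and $\theta$ is held at zero, the upper bound comes instead from Theorem \ref{value}(b), since $M_F(t)=\ell(t,\eta)$. \hfill$\square$

\medskip
For the corollary, part (ii) gives $(\|\hat\beta\|^2,\hat\eta)\to(\theta_0^2,\eta_0)$. By (L),
$$F(X\hat\beta;\eta_0)+\Pen(\hat\beta)\le\ell(\theta_0^2,\eta_0)+o_p(I).$$
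Apply Theorem \ref{law} given $y$, with $t_*=\theta_0^2$, along subsequences on which its hypotheses hold almost surely. The density $\pi$ is the posterior density of $b$.

Since $b$ is independent of $X$ given $y$, we can choose the coupling so that $\tilde b$ and $b$ are independent posterior draws. Then $E(\|\tilde b-b\|^2\mid y)=2\,{\rm tr\,Cov}(b\mid y)$. By (\ref{herbst}), this is $O(I)$ and $\|\tilde b-b\|$ has bounded conditional variance. The last assertion follows. \hfill$\square$

\subsection{Proof of Theorem \ref{linear}}

For $D,\tau>0$ define
$$
A(D,\tau)=\min_{\tau\le u\le x}\{K^2(u-\tau)+D/x+\rho\log(x/u)\}.
$$
The expression is strictly convex in $(\log u,\log x)$. Without constraints, it is minimized at $u=\rho/K^2$ and $x=D/\rho$. If these are in the wrong order, the constraint $u\le x$ pools them at $\sqrt D/K$. Hence the unique minimizer is
$$
u=\max\{\tau,\min(\rho/K^2,\sqrt D/K)\},\qquad x=\max\{\tau,D/\rho,\sqrt D/K\}.
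$$
Substitution shows that $A$ is continuously differentiable, with
\begin{equation}
\partial_DA=1/x,\qquad\partial_\tau A=-\min\{K^2,\rho/\tau,D/\tau^2\}.
\label{deriv}
\end{equation}

\begin{lemma}\label{quad}
Let $z$ be independent of $X$, with $\|z\|^2/I\to D\in(0,R^2)$. For fixed $\tau>0$,
$$
\frac2I\min_{\|\beta\|\le R}\Big\{\frac{\|z-X\beta\|^2}{2\tau}+\Pen(\beta)\Big\}\to A(D,\tau)
$$
in probability. Every minimizer up to $o_p(I)$ satisfies $\|\beta\|^2\to\rho(x-u)<D$.
\end{lemma}

\noindent\emph{Proof.} Let $H(b)=\|z-b\|^2/(2\tau)$ and $F=H_{K_1}$, where $K_1>K$ and $K_1^2\tau^2>2D$. Then $F$ satisfies (L), $F\le H$ and $F_K=H_K$. Where $F\ne H$, we have $F\ge K_1^2\tau I/2>H(0)$. So the penalized minima for $F$ and $H$ coincide, and Theorem \ref{value} applies. Moreover,
$$
H_K(b)=\min_{u\ge\tau}\big\{\|z-b\|^2/(2u)+K^2I(u-\tau)/2\big\}.
$$
Thus $e^{-H_K/\rho}$ is a maximum of exponentials indexed by $u$. It is at least any one of them, and at most $e^{K^2/(2\rho)}$ times their sum over $u=\tau,\tau+1/I,\dots$. After taking expectations at $b=\sqrt t\,g$, the terms with $u$ above a large constant form a geometric tail that is negligible relative to the term $u=\tau$. The remaining $O(I)$ terms are Gaussian integrals. With $x=u+t/\rho$,
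$$
-\rho\log E\exp\Big\{-\frac{\|z-\sqrt t\,g\|^2}{2\rho u}\Big\}=\frac{\|z\|^2}{2x}+\frac{\rho I}2\log\frac xu .
$$
Therefore, uniformly in $t\le R^2$,
$$2M_F(t)/I\to\min_{u\ge\tau}\{K^2(u-\tau)+D/x+\rho\log(x/u)\},\qquad x=u+t/\rho.$$
The limit is continuous in $t$, with minimum $A(D,\tau)$ attained only at $t=\rho(x-u)$ for the minimizing pair. This value is less than $D$, because either $x=u$ or $x=D/\rho$. Both assertions now follow from Theorem \ref{value}. \hfill$\square$

\medskip\noindent\emph{The variance parameters.} We have $S^2\to\sigma_0^2$ and $\|\bar y\|^2/I\to D_0$. The minimum in Lemma \ref{quad} is monotone in $\tau$, so it converges locally uniformly in $\tau$. It is non-negative, and the remaining part of (\ref{Qlmm}) is coercive on $\{\tau\ge\sigma^2/m\}$ because $m\ge2$. Hence $(\hat\sigma^2,\hat\tau)$ converges to the minimizer, when unique, of
$$
J(\sigma^2,\tau)=(m-1)(\log\sigma^2+\sigma_0^2/\sigma^2)+\log\tau+A(D_0,\tau),\qquad\tau\ge\sigma^2/m.
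$$
By (\ref{deriv}), $\tau\partial_\tau J=1-\min\{K^2\tau,\rho,D_0/\tau\}$. On the boundary $\tau=\sigma^2/m$, the derivative of $J$ with respect to $\log\sigma^2$ is
\begin{equation}
m-(m-1)\sigma_0^2/\sigma^2-\min\{c^2\sigma^2,\rho,mD_0/\sigma^2\}.
\label{bdry}
\end{equation}

In case (i), $\partial_\tau J>0$, so the minimum lies on the boundary. In case (ii) it does so by definition. In both cases (\ref{bdry}) is positive for $\sigma^2>\sigma_0^2$. For $\sigma^2\le\sigma_0^2$, the third entry of the minimum is inactive, and (\ref{bdry}) vanishes exactly when (\ref{root}) holds. The left side of (\ref{root}) increases strictly from $0$ to $\infty$, since $m\ge2$ and $\rho\le1$, and it is at least $(m-1)\sigma^2$. So the unique minimizer is $(\sigma_*^2,\tau_*)$, with $\tau_*=\sigma_*^2/m\le s$.

In case (iii), consider first $\tau\ge s$. The best $\sigma^2$ is then $\sigma_0^2$, and $\partial_\tau J$ has the sign of $\tau-D_0$. For $\tau<s$ the best $\sigma^2$ is $m\tau$. Writing $\zeta=\sigma^2/\sigma_0^2<1$, expression (\ref{bdry}) is at most
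$$m-(m-1)/\zeta-\zeta=-(1-\zeta)(m-1-\zeta)/\zeta<0.$$
So the unique minimizer has $\sigma^2=\sigma_0^2$ and $\tau=\tau_*:=D_0$.

\medskip\noindent\emph{The residual.} Put $r=\bar y-X\hat\beta$, $\hat d^2=\|r\|^2/I$ and $\hat\chi=r^T\bar y/I$. In each case $\hat d^2=O_p(1)$ and $\hat\tau\to\tau_*$, so $\hat\beta$ is a minimizer up to $o_p(I)$ in Lemma \ref{quad} for $(\bar y,\tau_*)$. Compare with the same lemma for $(\bar y,\tau')$ and for $((1+\varepsilon)\bar y,\tau_*)$:
\begin{align*}
\hat d^2(1/\tau'-1/\tau_*)&\ge A(D_0,\tau')-A(D_0,\tau_*)-o_p(1),\\
(2\varepsilon\hat\chi+\varepsilon^2D_0)/\tau_*&\ge A((1+\varepsilon)^2D_0,\tau_*)-A(D_0,\tau_*)-o_p(1).
\end{align*}
Let $\tau'\to\tau_*$ and $\varepsilon\to0$ from both sides. By (\ref{deriv}),
$$
\hat d^2\to\min\{K^2\tau_*^2,\rho\tau_*,D_0\},\qquad\hat\chi\to\min\{D_0,\rho\tau_*,K\tau_*\sqrt{D_0}\}.
$$

In case (iii) both limits equal $D_0$, and $u=x=D_0$. This gives $\|X\hat\beta\|^2/I\to0$ and $\|\hat\beta\|\to0$, completing that case.

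In cases (i) and (ii) the limits are $d^2$ and $\chi$. If $\sigma_*^2\ge a+1$, then $K^2\tau_*\ge\rho$ and $K^2D_0\ge\rho^2$. Hence $d^2=\chi=\rho\tau_*$, $u=\tau_*$ and $x=D_0/\rho$, and Lemma \ref{quad} gives $\|\hat\beta\|^2\to D_0-d^2$.

In case (i), optimality in $\tau$ gives $\hat\tau=\max\{\hat\sigma^2/m,\hat d^2\}$. Since $d^2\le\rho\tau_*<\tau_*$, we have $\hat\tau=\hat\sigma^2/m$, that is $\hat\theta=0$, with probability tending to one.

\medskip\noindent\emph{The law and the prediction error.} Decompose
$$X\hat\beta=(1-I\hat\chi/\|\bar y\|^2)\bar y+w,\qquad w\perp\bar y .$$
Then $\|w\|^2/I\to d^2-\chi^2/D_0$. Multiplying $X$ on the left by an orthogonal matrix that fixes $\bar y$ changes neither the law of $X$ nor the function $Q$. So, given $y$, we can write $w=\|w\|U$ with $U$ uniform on the unit sphere of $\bar y^\perp$.

Take $g=\zeta_1\bar y/\|\bar y\|+\zeta_2U$, where $\zeta_1$ is standard normal and $\zeta_2^2$ is chi-squared on $I-1$ degrees of freedom, with $\zeta_2\ge0$ and both independent of everything else. Then $g$ is standard normal, independent of $y$, and $\|g-\sqrt IU\|=O_p(1)$. This proves (\ref{fit}).

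Finally, $b=(1-s/D_0)\bar y+e$, where $e$ is independent of $(X,y)$ and has independent $N(0,s-s^2/D_0)$ entries. Therefore
$$\|X\hat\beta-b\|^2/I=\|(s/D_0)\bar y-r-e\|^2/I\to s+d^2-2s\chi/D_0 .\eqno\square$$

\subsection{Proof of Corollary \ref{bic}}

For every $\lambda$, the pair $(\hat\sigma^2,\hat\tau)$ maximizes the likelihood given $\hat\beta$. If $\hat\theta>0$, then $\hat\sigma^2=S^2$ and $\hat\tau=\hat d^2>S^2/m$. If $\hat\theta=0$, then $\hat\sigma^2=\{(m-1)S^2+m\hat d^2\}/m$. After dropping a common constant, $-2l_n/I$ exceeds $m\log S^2$ in the first case and equals $m\log\hat\sigma^2$ in the second.

At the value of $\lambda$ specified in the corollary, (\ref{root}) gives $\sigma_*^2=(m-1)\sigma_0^2/(m-\rho)\in(a+1,\sigma_0^2)$. This fit therefore improves $-2l_n$ by a positive multiple of $I$ over every fit with $\hat\theta>0$. Since $\log n=o(L)$, it remains to show that it has $\|\hat\beta\|_0=O_p(I/L)$.

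Each coordinate with $|\hat\beta_j|>\lambda$ costs at least $n\lambda^2=2c^2L$, and $\Pen(\hat\beta)=O_p(I)$. So there are $O_p(I/L)$ such coordinates.

Let $B$ be the set of coordinates with $0<|\hat\beta_j|\le\lambda$, and let $k=|B|$. By Lemma \ref{quad} the constraint $\|\beta\|\le R$ is inactive with probability tending to one. Stationarity then gives, for $j\in B$,
$$
\frac{|X_j^Tr|}{\|r\|}=\frac{n\lambda\hat\tau}{\sqrt I\,\hat d}=\sqrt{2L}\,\Big\{\frac{\sigma_*}{\sqrt{a+1}}+o_p(1)\Big\}.
$$
The operator norm of an $I\times k$ standard Gaussian matrix exceeds $\sqrt I+\sqrt k+z$ with probability at most $e^{-z^2/2}$ (Davidson and Szarek, 2001). A union bound over all sets of columns shows that, with probability tending to one,
$$
\sqrt{2kL}\,\Big\{\frac{\sigma_*}{\sqrt{a+1}}+o_p(1)\Big\}\le\|X_B\|_{\rm op}\le\sqrt I+\sqrt k+\sqrt{2k(L+\log I)}.
$$
As $\sigma_*^2>a+1$, this forces $k=O_p(I/L)$. \hfill$\square$

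\end{document}
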